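\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Approximation and Exact Learning of Products of Householder Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ dictionary built from $m$ Householder reflections can be stored and applied at cost $O(mn)$. We study two questions of Dash and Siripuram about such dictionaries: 1) Which one is closest to a given matrix? 2) How many samples determine one? For 1) we find a nearest product, and the exact error, for every orthogonal target and every unitarily invariant norm. For non-orthogonal targets we show that the problem is NP-hard, even arbitrarily near $-I$. For 2), exact recovery was previously studied for $m=1$, using exponential time. We show that for $n\ge m+2$, almost every product of $m$ reflections is determined by any $m+1$ linearly independent samples with unknown binary or integer coefficients, and that $m+1$ is optimal. Given high-precision data, a polynomial-time algorithm needs only $m+1$ samples when $n>m(m+1)$, and at most $2m$ samples when $n>2m$. It succeeds with high probability after an exponentially small random perturbation of arbitrary reflections.
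\end{abstract}

\section{Introduction and Related work}

In orthogonal dictionary learning we observe $Y=VX\in\R^{n\times p}$ and seek both the orthogonal dictionary $V$ and the coefficients $X$. Guarantees for unstructured dictionaries, such as those in \cite{sww,zhai}, use at least $n$ samples (columns). Rusu, Gonz\'alez-Prelcic and Heath \cite{rgh} proposed taking $V$ to be a product of $m=O(\log n)$ Householder matrices $H=I-2uu^\T$, $\|u\|=1$. For $m=1$ and random coefficients, Dash and Siripuram \cite{ds1,ds2} obtained approximate recovery in polynomial time from logarithmically many samples, under conditions on the sum of the entries of $u$. Their paper \cite{ds} is our starting point. It takes up two questions.

\begin{enumerate}
\item \emph{Approximation.} How close can a product of $m$ reflections come to a given matrix? The greedy algorithm of \cite{ds} finds a shortest exact factorization of an orthogonal matrix. Its truncation to $m$ steps is presented there as a suboptimal method, with an upper bound on the Frobenius error. Rusu \cite{rusu} had earlier used the same pairs of reflections for the eigenvalues with negative real part. Neither paper proves a matching lower bound for general $m$.

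\item \emph{Sample complexity.} How many columns determine the dictionary? Theorem 3 of \cite{ds} (see also \cite{ds1}) states that two columns suffice when $m=1$ and $X$ is binary. The accompanying algorithm enumerates $2^n$ vectors, and the paper concludes that meaningful lower bounds require a restriction to polynomial time.
\end{enumerate}

For the first question, we prove that the $k$-th greedy iterate minimizes every singular value of the error among all products of $k$ reflections. This gives the exact projection in every unitarily invariant norm (Theorem \ref{thm:opt}). Without orthogonality of the target, the projection is NP-hard (Theorem \ref{thm:hard}). For the second question, we prove that the threshold for a generic product of $m$ reflections is exactly $m+1$ samples (Theorem \ref{thm:unique}). We attain it in polynomial time for all $m$ up to about $\sqrt n$ (Theorem \ref{thm:poly}), which includes the regime of \cite{rgh}. Theorems 2 and 3 of \cite{ds} need additional hypotheses as stated; Sections \ref{sec:ill1} and \ref{sec:ill2} give examples. In particular, some genericity assumption is unavoidable.

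The lower bound in Theorem \ref{thm:opt} adds a parity argument to the classical Eckart--Young--Mirsky argument \cite{mirsky}. The learning algorithm uses the simultaneous approximation lattice of Lenstra, Lenstra and Lov\'asz \cite{lll}. Isolating a planted vector or sublattice by a gap in lengths goes back to work on subset sums \cite{lo,ns}, and has been used for noiseless regression and clustering \cite{gkz,zswb}. Integer combinations that nearly cancel a low-rank signal also underlie integer-forcing decoders \cite{oe,ro1}. Closest to our setting, Romanov and Ordentlich \cite{ro2} estimate a noisy rank-one Gaussian signal from polynomially many samples reduced modulo a lattice, by bounding the chance that a random line passes near a lattice point. We need far more accurate data than they do, but we treat rank $m$ with the least possible number of samples and no statistical model for $X$.

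\section{Best approximation by $m$ Householders}

\subsection{Problem statement and discussion}

Let $m\ge1$, and let $\cH_m$ be the set of products of at most $m$ Householder matrices of size $n$, including the empty product $I$. It is known \cite{uhlig} that
\begin{equation}\label{eq:Hm}
\cH_m=\{W: W^\T W=I,\ \rank(W-I)\le m\}.
\end{equation}
We want the point of $\cH_m$ nearest to an orthogonal matrix $V$. Truncating the singular value decomposition of $V-I$ need not give an orthogonal matrix, because the truncation may cut a rotation plane in half.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm ui}$ for an arbitrary unitarily invariant norm. Such a norm is a nondecreasing function of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. Lists of singular values are padded with zeros. The orthogonal projector onto a subspace $E$ is $P_E$, the pseudoinverse of $K$ is $K^+$, and $V_{\rm sym}=(V+V^\T)/2$.

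\subsection{Main Results}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $V_{\rm sym}$, and put
\[
\rho=\rank(V-I),\qquad s_i=\sigma_i(V-I)=\sqrt{2-2\lambda_i}.
\]
Let $\hat V_k$ be the product of the first $k$ greedy reflections, as defined in Algorithm \ref{alg:greedy} below.

\begin{theorem}[Exact projection]\label{thm:opt}
Let $V$ be orthogonal and $0\le k\le\rho$. The singular values of $V-\hat V_k$ are
\begin{equation}\label{eq:list}
\begin{cases}
(s_{k+1},s_{k+2},s_{k+3},\dots)&\text{if $\rho-k$ is even},\\
(2,s_{k+2},s_{k+3},\dots)&\text{if $\rho-k$ is odd}.
\end{cases}
\end{equation}
Every product $W$ of exactly $k$ Householder matrices satisfies $\sigma_i(V-W)\ge\sigma_i(V-\hat V_k)$ for all $i$. Consequently, Algorithm \ref{alg:greedy} returns a nearest point of $\cH_m$ in any given unitarily invariant norm. In particular, for $1\le m<\rho$,
\begin{equation}\label{eq:frob}
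\min_{W\in\cH_m}\|V-W\|_F^2=2\sum_{i>m}(1-\lambda_i)+
\begin{cases}
0&\text{if $\rho-m$ is even},\\
2(1-|\lambda_m|)&\text{if $\rho-m$ is odd}.
\end{cases}
\end{equation}
\end{theorem}

The same problem is raised in \cite{ds} for arbitrary targets. Unless $\mathrm P=\mathrm{NP}$, it has no comparable solution.

\begin{theorem}[Arbitrary targets]\label{thm:hard}\leavevmode
\begin{enumerate}
\item Fix a rational $\epsilon\in(0,1]$. Given $m$ and a rational $n\times n$ matrix $A$ with $\|A+I\|_F\le\epsilon$, it is NP-hard to compute $\min_{W\in\cH_m}\|A-W\|_F^2$ to within additive error $n^{-15}$.
\item For every $A\in\R^{n\times n}$, Algorithm \ref{alg:greedy} applied to an orthogonal polar factor of $A$ returns a matrix $\hat W$ with $\|A-\hat W\|_{\rm ui}\le3\min_{W\in\cH_m}\|A-W\|_{\rm ui}$.
\end{enumerate}
\end{theorem}

Taking $X=I$, we see that the dictionary update $\min_{W\in\cH_m}\|Y-WX\|_F$ of alternating minimization is also NP-hard.

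\subsection{Algorithm}

The loop below is the greedy iteration of \cite{ds}, and ties between eigenvectors may be broken arbitrarily. Our only change is the final comparison.

\begin{algorithm}[!ht]
\small
\caption{Projecting an orthogonal matrix onto $\cH_m$}\label{alg:greedy}
\textbf{Input:} an orthogonal $V$, an integer $m\ge1$, a norm $\|\cdot\|_{\rm ui}$\\
\textbf{Output:} a nearest point of $\cH_m$, in factored form
\begin{algorithmic}[1]
\State $V_0\gets V$, $\hat V_0\gets I$, $\rho\gets\rank(V-I)$
\For{$k=1,\dots,\min(m,\rho)$}
\State Take a unit eigenvector $u$ for the least eigenvalue of $(V_{k-1})_{\rm sym}$
\State $H_k\gets I-2uu^\T$, \ $V_k\gets H_kV_{k-1}$, \ $\hat V_k\gets\hat V_{k-1}H_k$
\EndFor
\State If $m\ge\rho$, return $\hat V_\rho$. Otherwise return whichever of $\hat V_{m-1},\hat V_m$ is closer to $V$
\end{algorithmic}
\end{algorithm}

\subsection{Proof}

An orthogonal $V$ splits $\R^n$ orthogonally into lines on which $V=\pm1$ and planes on which $V$ rotates by an angle in $(0,\pi)$. Each line contributes $0$ or $2$ to the list $(s_i)$, and each plane contributes two equal values in $(0,2)$. Hence the multiplicity of the eigenvalue $-1$ has the parity of $\rho$, and
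\begin{equation}\label{eq:parity}
\det V=(-1)^\rho,\qquad s_k=s_{k+1}\ \text{ if $1\le k<\rho$ and $\rho-k$ is odd}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $V\ne I$, and let $H$ be the first greedy reflection. The singular values of $HV-I$ are $(s_2,s_3,\dots)$ if $\rho$ is odd, and $(2,s_3,s_4,\dots)$ if $\rho$ is even. In both cases $\rank(HV-I)=\rho-1$.
\end{lemma}

\begin{proof}
Let $u$ be the chosen eigenvector.

\emph{Case 1: $\lambda_1=-1$.} Then $u^\T Vu=-1$, so $Vu=-u$. The matrix $HV$ fixes $u$ and agrees with $V$ on $u^\perp$, so the new list is $(s_2,s_3,\dots)$. If $\rho$ is even, the eigenvalue $-1$ is repeated and $s_2=2$.

\emph{Case 2: $-1<\lambda_1<1$.} Then $\rho$ is even and $u$ is not an eigenvector of $V$. Since $V^2u=2\lambda_1Vu-u$, the vectors $u,Vu$ span an invariant plane. On it $V$ is a rotation, which contributes $s_1$ and $s_2$. On the same plane $HV$ is orthogonal with determinant $-1$, so it contributes $2$ and $0$. On the orthogonal complement $HV=V$.
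\end{proof}

The next identity is the basis of the hardness proof.

\begin{lemma}\label{lem:identity}
Let $C\in\R^{n\times n}$ and $A=4(C^\T C-C^\T)$. Let $W$ be orthogonal, let $M=I-W$, and let $P$ be the orthogonal projector onto the range of $M$. Then
\[
\|A-W\|_F^2=\|A-I\|_F^2-4\rank M+4\|P-CM\|_F^2 .
\]
\end{lemma}

\begin{proof}
The matrix $M$ is normal, so $MP=M$. Also $MM^\T=M+M^\T$. Therefore
\[
\|P-CM\|_F^2=\rank M-2\tr(CM)+2\tr(C^\T CM)=\rank M+\tfrac12\tr(A^\T M).
\]
Combine this with $\|A-W\|_F^2=\|A-I\|_F^2+2\tr(A^\T M)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:opt}}

Since $V-\hat V_k=\hat V_k(V_k-I)$, the error has the same singular values as $V_k-I$. Formula \eqref{eq:list} holds for $k=0$, because $s_1=2$ when $\rho$ is odd. Applying Lemma \ref{lem:step} to $V_0,V_1,\dots$ gives it for all $k\le\rho$. In particular $\hat V_\rho=V$.

Let $W$ be a product of exactly $k$ reflections. Then $\rank(W-I)\le k$, and Weyl's inequality gives
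\[
\sigma_i(V-W)=\sigma_i\big((V-I)-(W-I)\big)\ge s_{i+k}.
\]
If $\rho-k$ is odd, then $\det(W^\T V)=-1$ by \eqref{eq:parity}. So $W^\T V$ has the eigenvalue $-1$, and $\sigma_1(V-W)=2$. These bounds match \eqref{eq:list} entry by entry.

Now let $m<\rho$. By inserting factors $HH=I$, we can write every element of $\cH_m$ as a product of exactly $m-1$ or exactly $m$ reflections. So one of $\hat V_{m-1},\hat V_m$ is optimal. If $\rho-m$ is even, \eqref{eq:list} shows that $\hat V_m$ is optimal, with squared Frobenius error $\sum_{i>m}s_i^2$. If $\rho-m$ is odd, then $s_m=s_{m+1}$, and the two squared errors exceed $\sum_{i>m}s_i^2$ by $s_m^2=2-2\lambda_m$ and by $4-s_m^2=2+2\lambda_m$. This proves \eqref{eq:frob}.\qed

\subsubsection{Proof of Theorem \ref{thm:hard}}

For part 2, let $V$ be the polar factor and let $W_*$ be optimal for $A$. By Theorem \ref{thm:opt},
\[
\|A-\hat W\|_{\rm ui}\le\|A-V\|_{\rm ui}+\|V-W_*\|_{\rm ui}\le2\|A-V\|_{\rm ui}+\|A-W_*\|_{\rm ui}.
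\]
A polar factor is a nearest orthogonal matrix in every unitarily invariant norm \cite{fh}. So $\|A-V\|_{\rm ui}\le\|A-W_*\|_{\rm ui}$, and part 2 follows.

For part 1, we reduce from the NP-complete problem of deciding whether a simple graph with $\nu$ vertices and $g$ edges has an independent set of size $k$. Put $n=2(\nu+g)$ and $m=2k$. Let $F\in\{0,1\}^{g\times\nu}$ be the incidence matrix, and define
\[
Z=\begin{bmatrix}I_\nu&0\\F&I_g\end{bmatrix},\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
N=(Z\otimes I_2)\diag(J,2J,\dots,\nu J,I_{2g})(Z\otimes I_2)^{-1}.
\]
The first $\nu$ columns $t_1,\dots,t_\nu$ of $Z$ satisfy $\|t_j\|^2\le n$. For $j\ne l$, the inner product $t_j^\T t_l$ is $1$ if $j$ and $l$ are adjacent and $0$ otherwise. Also $\|Z\|,\|Z^{-1}\|\le n$, and so $\|N\|_F\le n^4$. Set
\[
\gamma=\frac{\epsilon}{3n^4},\qquad C=\frac{I+\gamma N}{2},\qquad
A=4(C^\T C-C^\T)=-I+\gamma(N-N^\T)+\gamma^2N^\T N.
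\]
Then $A$ is computable in polynomial time, $\|A+I\|_F\le\epsilon$, and $\|C\|\le1$. With $d_0=\|A-I\|_F^2-4m$, Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:excess}
\|A-W\|_F^2=d_0+4(m-\rank M)+4\|P-CM\|_F^2\ge d_0\qquad(W\in\cH_m).
\end{equation}

Suppose there is an independent set of size $k$. Its planes $t_j\otimes\R^2$ are mutually orthogonal, and $N(t_j\otimes x)=t_j\otimes jJx$. Their sum $E$ is thus an $m$-dimensional invariant subspace on which $N$ acts as a skew-symmetric map $K$. Let $W$ be the identity on $E^\perp$ and the Cayley transform $I-2(I+\gamma K)^{-1}$ on $E$. Then $W$ is orthogonal, $\rank M=m$ and $CM=P$. So the minimum equals $d_0$.

Conversely, put $\tau=\gamma/(33n^3)$, and suppose that some $W\in\cH_m$ has $\|A-W\|_F^2\le d_0+4\tau^2$. By \eqref{eq:excess}, $\rank M=2k$ and $\|P-CM\|\le\tau$. The matrix $M$ has $2k$ orthonormal complex eigenvectors with nonzero eigenvalues. Let $z$ be one of them, with eigenvalue $\mu$. From $\|z-\mu Cz\|\le\tau$ we get $|\mu|\ge1/2$. From $|1-\mu|=1$ we get $1/\mu=(1+\ii\gamma\omega)/2$ for some real $\omega$. Hence
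\[
\|(N-\ii\omega I)z\|=\frac2\gamma\,\|Cz-z/\mu\|\le\frac{4\tau}{\gamma}.
\]
Let $f_+,f_-$ be orthonormal eigenvectors of $J$, and put $S=Z\otimes[f_+\ f_-]$. Then $\|S\|,\|S^{-1}\|\le n$, and $S^{-1}NS$ is diagonal. Its diagonal contains each of $\pm\ii,\dots,\pm\nu\ii$ once, and its other diagonal entries are $1$. Select an imaginary entry nearest to $\ii\omega$. All other entries are at distance at least $1/2$ from $\ii\omega$, so $S^{-1}z$ is within $8n\tau/\gamma$ of the selected coordinate axis. It follows that $z$ is within $8n^2\tau/\gamma$ of the line spanned by some $t_j\otimes f_\pm$, and within $16n^2\tau/\gamma$ of a unit vector $\hat z$ on that line.

At least $k$ of the $2k$ eigenvectors receive the same sign. Any two of them, $z$ and $z'$, are orthogonal, so $|\hat z^*\hat z'|\le32n^2\tau/\gamma<1/n$. Equal or adjacent vertices would give $|\hat z^*\hat z'|\ge1/n$. The graph therefore has an independent set of size $k$.

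Thus the minimum is $d_0$ for a yes-instance and exceeds $d_0+4\tau^2$ for a no-instance. The gap $4\tau^2=4\epsilon^2/(99^2n^{14})$ exceeds $2n^{-15}$ for all large $n$.\qed

\subsection{Illustration of Theorem \ref{thm:opt}}\label{sec:ill1}

In our notation, Theorem 2 of \cite{ds} bounds $\|V-\hat V_m\|_F^2$ by $2\sum_{i>m}(1-\lambda_i)$ for even $m$, and by this quantity plus $2$ for odd $m$. By \eqref{eq:list}, the bound is exact when $m$ and $\rho$ are both even, and too large by $2$ when both are odd. When their parities differ it can fail. Let $V$ be the rotation of $\R^2$ by $\pi/3$, and let $m=1$. The stated bound is $3$, but every reflection is at squared distance $4$ from $V$. Algorithm \ref{alg:greedy} discards the reflection and returns $I$, with squared error $2$, in agreement with \eqref{eq:frob}.

\section{Learning a product of $m$ Householders with $m+1$ samples}

We now observe $Y=VX$, where $V=H_1\cdots H_m$, $H_i=I-2u_iu_i^\T$, and $X\in\Z^{n\times p}$. Binary coefficients are a special case. A \emph{solution} is a pair $(V',X')\in\cH_m\times\Z^{n\times p}$ with $V'X'=Y$. The object to be recovered is the product $V$, since its factors are generally not unique. Let $\Omega$ be the law of $m$ independent uniformly distributed unit vectors in $\R^n$.

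\begin{theorem}[Sample threshold]\label{thm:unique}
Let $n\ge m+2$.
\begin{enumerate}
\item For $\Omega$-almost every $(u_1,\dots,u_m)$, and simultaneously for all integer matrices $X$ of rank at least $m+1$, the only solution is $(V,X)$.
\item For every $V\in\cH_m$ and every integer $X$ of rank at most $m$ whose rows are not all equal, there is a solution $(V',X')$ with $V'\ne V$. One can take $X'$ to be a row permutation of $X$, so that it is binary if $X$ is.
\end{enumerate}
\end{theorem}

For almost every $V$, the second dictionary in part 2 is not a signed column permutation of $V$, as part 1 with $X=I$ shows.

The next theorem is in the bit model of computation. For an integer $Q\ge1$ and numbers $\kappa\ge1$ and $\delta\in(0,1)$, put
\[
\beta=nQ,\qquad
\frac1\eta=\Big\lceil\frac{3\kappa}{\delta}(18n)^n(2Q+1)^{n^2}\Big\rceil,\qquad
T=\Big(\frac{32n\beta^2}{\eta}\Big)^{n^2(n+1)}.
\]
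Note that $\log T$ is bounded by a polynomial in $n$, $\log Q$ and $\log(\kappa/\delta)$.

\begin{theorem}[Polynomial-time recovery]\label{thm:poly}
Let $(u_1,\dots,u_m)$ have density at most $\kappa$ with respect to $\Omega$. With probability at least $1-\delta$, the following hold simultaneously for all integer matrices $X$ whose entries lie in $[-Q,Q]$ and whose rank $r\ge1$ satisfies
\begin{equation}\label{eq:cond}
\frac mn+\frac mr<1.
\end{equation}
\begin{enumerate}
\item Given any rational $\tilde Y$ with $\|\tilde Y-VX\|\le1/T$, Algorithm \ref{alg:lll} returns $X$ exactly, in time polynomial in $\log T$ and the bit length of $\tilde Y$.
\item With $D=Y-X$, we have $V=I+D(D^\T X)^+D^\T$. The matrix $V$ can be computed to within $2^{-\ell}$ using time, and a number of bits of $Y$, polynomial in $p$, $\log T$ and $\ell$.
\end{enumerate}
In particular, $m+1$ linearly independent samples suffice if $n>m(m+1)$, and $2m$ suffice if $n>2m$.
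\end{theorem}

The matrix $X$ and the error $\tilde Y-Y$ may be chosen by an adversary who knows $V$. Little randomness is needed in $V$. Draw each $u_i$ independently and uniformly from the unit vectors within distance $\zeta\le1$ of an arbitrary unit vector. Since $(3/\zeta)^n$ such caps suffice to cover the sphere, we may take $\kappa=(3/\zeta)^{nm}$. The running time is then polynomial in $\log(1/\zeta)$.

The algorithm looks for integer vectors $a$ such that $Ya$ is very near an integer vector $b$. As $Y-X$ has rank at most $m$, many vectors $a$ almost annihilate it, and these give $b=Xa$. Condition \eqref{eq:cond} makes such pairs much better than all accidental ones. Inequalities of this type also describe the constraining pencils of Diophantine approximation \cite{abrs}.

\begin{algorithm}[!ht]
\small
\caption{Finding $X$ from $Y=VX$ in polynomial time}\label{alg:lll}
\textbf{Input:} $\tilde Y$ and $T$ (the value of $m$ is not needed)\\
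\textbf{Output:} $X$
\begin{algorithmic}[1]
\State Round the entries of $\tilde Y^\T\tilde Y$ to get an integer matrix $G$
\State Let $J$ index a maximal linearly independent set of columns of $G$, and put $r=|J|$
\State Compute an LLL-reduced basis of $\mathcal L=\{(a,\,T(\tilde Y_Ja-b)):a\in\Z^r,\ b\in\Z^n\}$, where $\tilde Y_J$ consists of the columns in $J$
\State Let $(a_1,b_1),\dots,(a_r,b_r)$ be the integer pairs that give its first $r$ vectors
\State Return $[b_1\cdots b_r]\,[a_1\cdots a_r]^{-1}\,G_{J,J}^{-1}\,G_{J,:}$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem \ref{thm:unique}}

We first show that generic reflections push every wrong candidate for $X$ past rank $m$.

\begin{lemma}\label{lem:rank}
Let $n\ge m+2$, and fix $X,X'\in\R^{n\times p}$ with $\rank X\ge m+1$. Then $\Omega$-almost surely
\[
\rank(VX-X')\ge\min\{m+1,\ m+\rank(X-X')\}.
\]
\end{lemma}

\begin{proof}
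Fix an orthogonal $W$ and put $B=WX-X'$. For a uniform unit vector $u$, put
\[
B'=(I-2uu^\T)WX-X'=B-2uh^\T,\qquad h=X^\T W^\T u.
\]
We claim that almost surely $\rank B'\ge\min\{m+1,1+\rank B\}$. This is clear if $\rank B\ge m+2$. Otherwise $\rank B<n$, so almost surely $u$ is outside the column space of $B$. Then $\ker B'=\ker B\cap h^\perp$, which settles the case $\rank B=m+1$. Finally, let $\rank B\le m$. The linear map $u\mapsto h$ has rank at least $m+1$, so almost surely $h$ is outside the row space of $B$. The kernel then shrinks strictly, and the claim holds.

Apply the claim to $H_m,H_{m-1},\dots,H_1$ in turn, each time conditioning on the reflections already applied.
\end{proof}

The next formula is a form of the basis-kernel representation of orthogonal matrices \cite{sb}.

\begin{lemma}\label{lem:formula}
If $W\in\cH_m$ and $D=WX-X$ has rank $m$, then $W=I+D(D^\T X)^+D^\T$.
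\end{lemma}

\begin{proof}
The matrix $W-I$ is normal and has rank $m$. So $W-I=SAS^\T$, where $S$ has $m$ orthonormal columns and $A$ is invertible. With $C=S^\T X$ we have $D=SAC$, so $C$ has full row rank. Thus $D^\T X=C^\T A^\T C$ has pseudoinverse $C^+A^{-\T}(C^\T)^+$. Since $CC^+=(C^\T)^+C^\T=I_m$, we get $D(D^\T X)^+D^\T=SAS^\T$.
\end{proof}

There are countably many pairs of integer matrices, so almost surely Lemma \ref{lem:rank} holds for all pairs with $\rank X\ge m+1$. Let $(V',X')$ be a solution. Then $VX-X'=(V'-I)X'$ has rank at most $m$, which forces $X'=X$. The same lemma shows that $D=Y-X$ has rank exactly $m$. Lemma \ref{lem:formula} now gives the same expression for $V$ and $V'$. This proves part 1.

For part 2, obtain $X'$ from $X$ by exchanging two unequal rows. Both $Y$ and $X'$ vanish on $\ker X$, so the column space $E$ of $Y-X'$ has dimension at most $m$. We have $Y^\T Y=X'^\T X'$ and $P_{E^\perp}Y=P_{E^\perp}X'$. Hence $P_EY$ and $P_EX'$ have the same Gram matrix, and some orthogonal map of $E$ sends $P_EX'$ to $P_EY$. Extend it by the identity on $E^\perp$ to obtain $V'$. Then $V'X'=Y$, and $V'\in\cH_m$ by \eqref{eq:Hm}. Since $X'\ne X$, we have $V'\ne V$.\qed

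\subsection{Proof of Theorem \ref{thm:poly}}

We use two standard facts about a lattice of rank $d$ in a Euclidean space.
\begin{enumerate}
\item \emph{Minkowski's second theorem.} The product of the $d$ successive minima is at most $d^{d/2}$ times the covolume.
\item \emph{LLL reduction} \cite[Propositions 1.12 and 1.26]{lll}. A reduced basis can be computed from a rational basis in polynomial time. If the lattice contains $r$ linearly independent vectors of length at most $R$, then the first $r$ vectors of a reduced basis have length at most $2^{(d-1)/2}R$.
\end{enumerate}

We also need to know that a random subspace is not nearly orthogonal to a short integer vector.

\begin{lemma}\label{lem:count}
Let $F$ be a uniformly random $k$-dimensional subspace of $\R^n$, where $1\le k<n$.
\begin{enumerate}
\item For fixed $v\ne0$ and $t>0$, we have $\Pr(\|P_Fv\|\le t\|v\|)\le(3nt)^k$.
\item Let $\Gamma\subseteq\Z^n$ be a lattice of rank $d>k$. With probability at least $1-(18n)^n\eta$, every nonzero $v\in\Gamma$ satisfies $\max\{\|v\|,T\|P_Fv\|\}>\eta T^{k/d}$.
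\end{enumerate}
\end{lemma}

\begin{proof}
For part 1 we may assume $t\le1/2$. The ratio $\|P_Fv\|/\|v\|$ is distributed as $\|g'\|/\|g\|$, where $g=(g',g'')\in\R^k\times\R^{n-k}$ is a standard Gaussian vector. If the ratio is at most $t$, then $\|g'\|\le2t\|g''\|$. Each coordinate has density below $1/2$, so $\Pr(\|g'\|\le s)\le s^k$. Also
\[
\mathbb E\|g''\|^{2k}=\prod_{j=0}^{k-1}(n-k+2j)\le(2n)^k.
\]
The probability is therefore at most $(2t)^k\,\mathbb E\|g''\|^k\le(2t\sqrt{2n})^k\le(3nt)^k$.

For part 2, put $R=\eta T^{k/d}$. Distinct points of $\Gamma$ are at distance at least $1$. By comparing volumes in the span of $\Gamma$, at most $(3s)^d$ nonzero points have length at most $s$ (there are none if $s<1$). Summing over the shells $2^{-j-1}R<\|v\|\le2^{-j}R$ gives
\[
\sum_{v\in\Gamma,\ 0<\|v\|\le R}\|v\|^{-k}\le3^d2^kR^{d-k}\sum_{j\ge0}2^{-j(d-k)}\le3^d2^{k+1}R^{d-k}.
\]
By part 1 and a union bound, the failure probability is at most
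\[
(3nR/T)^k\,3^d2^{k+1}R^{d-k}=(3n)^k3^d2^{k+1}\eta^d\le(18n)^n\eta.\qedhere
\]
\end{proof}

\paragraph{Reduction to independent columns.}
We have $Y^\T Y=X^\T X$, and each column of $Y$ has length at most $\beta$. Each entry of $\tilde Y^\T\tilde Y$ is therefore within $3\beta/T<1/2$ of the corresponding entry of $X^\T X$. So $G=X^\T X$. The columns of $X_J$ then form a basis of the column space of $X$, and $X=X_JG_{J,J}^{-1}G_{J,:}$.

It thus suffices to treat matrices $X\in\Z^{n\times r}$ with independent columns, entries in $[-Q,Q]$, and $r$ satisfying \eqref{eq:cond}. Call these \emph{admissible}. There are at most $(2Q+1)^{n^2}$ of them, and we may assume there is at least one. Each has $m<r\le n$ and $\|X\|\le\beta$. Since $\det(X^\T X)\ge1$, each also has $\sigma_r(X)\ge\beta^{-n}$.

\paragraph{The good event.}
Let $U=[u_1\cdots u_m]$, and let $E$ be its column space. Under $\Omega$, the subspaces $E$ and $E^\perp$ are uniformly random, of dimensions $m$ and $n-m$. We require, for every admissible $X$, that
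\begin{align}
\max\{\|z\|,T\|P_{E^\perp}z\|\}&>\eta T^{1-m/n}&&\text{for all }z\in\Z^n\setminus\{0\},\label{eq:E1}\\
\max\{\|Xa\|,T\|P_EXa\|\}&>\eta T^{m/r}&&\text{for all }a\in\Z^r\setminus\{0\},\label{eq:E2}\\
\sigma_m(U^\T X)&\ge\eta\beta^{-n}/\sqrt m.\label{eq:E3}
\end{align}
Fix $X$. By Lemma \ref{lem:count}, each of \eqref{eq:E1} and \eqref{eq:E2} fails with $\Omega$-probability at most $(18n)^n\eta$.

For \eqref{eq:E3}, choose for each $j$ a unit vector $c_j\in\R^r$, depending only on the $u_i$ with $i\ne j$, such that $u_i^\T Xc_j=0$ for those $i$. By part 1 of Lemma \ref{lem:count} with $k=1$, we have $|u_j^\T Xc_j|>\eta\|Xc_j\|$ for all $j$, except with probability at most $3nm\eta\le(18n)^n\eta$. In that case $U^\T X[c_1\cdots c_m]$ is diagonal, with diagonal entries of modulus at least $\eta\beta^{-n}$. As $\|[c_1\cdots c_m]\|\le\sqrt m$, inequality \eqref{eq:E3} follows.

The total failure probability under $\Omega$ is at most $3(2Q+1)^{n^2}(18n)^n\eta\le\delta/\kappa$. Under the given law it is at most $\delta$. From now on we assume \eqref{eq:E1}--\eqref{eq:E3}.

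\paragraph{Removing the noise.}
Put $D=Y-X$. The matrix $V$ fixes $E^\perp$ pointwise and preserves $E$, so
\begin{equation}\label{eq:D}
Da\in E,\qquad\|Da\|\le2\|P_EXa\|\le2\beta\|a\|\qquad(a\in\R^r).
\end{equation}
Let $L(a,b)$ be the length of $(a,T(Ya-b))$. This vector and the lattice vector $(a,T(\tilde Ya-b))$ are at distance at most $\|a\|$, and both have length at least $\|a\|$. Their lengths therefore agree within a factor of $2$.

\paragraph{There are $r$ short vectors with $b=Xa$.}
Give $\Z^r$ the Euclidean norm
\[
q(a)=\big(\|a\|^2+T^2\|P_EXa\|^2\big)^{1/2}.
\]
Since $P_EX$ has rank at most $m$, the covolume is at most $(1+T^2\beta^2)^{m/2}\le(2\beta T)^m$. The left side of \eqref{eq:E2} is at most $\beta q(a)$, so every successive minimum exceeds $\eta T^{m/r}/\beta$. By Minkowski's theorem, the largest one is at most
\[
r^{r/2}(2\beta T)^m\Big(\frac{\beta}{\eta T^{m/r}}\Big)^{r-1}\le\Big(\frac{2n\beta^2}{\eta}\Big)^nT^{m/r}.
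\]
By \eqref{eq:D}, $L(a,Xa)\le2q(a)$. Hence $\mathcal L$ contains $r$ linearly independent vectors of length at most
\[
R_1=4(2n\beta^2/\eta)^n\,T^{m/r}.
\]

\paragraph{Every vector with $b\ne Xa$ is long.}
For such a pair, $z=b-Xa=(b-Ya)+Da$ is a nonzero integer vector. By \eqref{eq:D},
\[
T\|P_{E^\perp}z\|\le T\|b-Ya\|\le L(a,b),\qquad
\|z\|\le\|b-Ya\|+2\beta\|a\|\le3\beta L(a,b).
\]
By \eqref{eq:E1}, the corresponding vector of $\mathcal L$ has length greater than
\[
R_2=\eta\,T^{1-m/n}/(6\beta).
\]

\paragraph{Recovering $X$.}
Condition \eqref{eq:cond} gives $1-m/n-m/r\ge1/(nr)\ge1/n^2$. Therefore
\[
\frac{2^nR_1}{R_2}\le\frac{24\beta}{\eta}\Big(\frac{4n\beta^2}{\eta}\Big)^nT^{-1/n^2}\le\Big(\frac{32n\beta^2}{\eta}\Big)^{n+1}T^{-1/n^2}=1.
\]
The lattice $\mathcal L$ has rank $n+r\le2n$. The first $r$ vectors of its reduced basis thus have length at most $2^nR_1\le R_2$, so they satisfy $b_j=Xa_j$. These vectors are linearly independent, and they are the images of the $a_j$ under a single linear map. Hence the $a_j$ are linearly independent, and $X=[b_1\cdots b_r][a_1\cdots a_r]^{-1}$. The algorithm consists of one LLL reduction and rational linear algebra, so it runs in polynomial time. This proves part 1.

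\paragraph{Recovering $V$.}
Let $B$ be upper triangular, with $B_{ii}=1/2$ and $B_{ij}=u_i^\T u_j$ for $i<j$. Induction on $m$ gives the standard identity $V=I-UB^{-1}U^\T$ \cite{puglisi}. Hence
\[
K:=D^\T X=-(U^\T X)^\T B^{-\T}(U^\T X).
\]
Since $\|B\|\le m$, inequality \eqref{eq:E3} shows that $K$ has rank $m$ and that $\sigma_m(K)\ge s:=\eta^2\beta^{-2n}/m^2$. So $D$ has rank $m$, both for the selected columns and for the full data, and Lemma \ref{lem:formula} gives the stated formula.

To evaluate the formula from finitely many bits, replace $K^+$ by $f_t(K)=(K^\T K+tI)^{-1}K^\T$ with $t>0$. The singular value decomposition gives $\|f_t(K)-K^+\|\le t/s^3$. Differentiation shows that $f_t$ is $(3/t)$-Lipschitz on all matrices in the spectral norm. Take a rational $t$ with $4\beta^2t/s^3=2^{-\ell-1}$. Since $\|D\|\le2\beta$, the matrix $I+Df_t(K)D^\T$ is within $2^{-\ell-1}$ of $V$. By the Lipschitz bound, it can be computed to within $2^{-\ell-1}$ in rational arithmetic from $O(\ell+\log(\beta/s))$ bits of each entry of $Y$. This proves part 2.\qed

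\subsection{Illustration of Theorems \ref{thm:unique} and \ref{thm:poly}}\label{sec:ill2}

Take $m=1$ and $n\ge3$. Let $H$ exchange coordinates $1$ and $2$, and let $H'$ exchange coordinates $1$ and $3$. Both are Householder matrices. For every binary $X$, the matrix $X'=H'HX$ is binary and $HX=H'X'$. No number of samples identifies this $H$. So Theorem 3 of \cite{ds} cannot hold for all $u$, and an exceptional set is needed in Theorem \ref{thm:unique}.

Now move the vector $u=(e_1-e_2)/\sqrt2$ of $H$ uniformly at random within distance $2^{-n}$. For large $n$, rounding $Y$ still returns $X$ with its first two rows exchanged. Theorem \ref{thm:poly}, however, applies with $\log\kappa=O(n^2)$, and recovers the true $X$ from two independent samples in polynomial time.

For $m=1$ and two independent binary columns, exact arithmetic allows a simpler method. For almost every $u$, the first row of $Y-X$ is nonzero. Let $y_i$ denote the rows of $Y$. For each of the four guesses $x$ for the first row of $X$, try to choose binary rows $x_i'$ so that every $y_i-x_i'$ is a multiple of $y_1-x$. The correct guess can be completed. Any completion $X'$ has $\rank(Y-X')\le1$, so it equals $X$ by Lemma \ref{lem:rank}. This takes $O(n)$ operations, in place of the search over $2^n$ vectors in \cite{ds}.

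\section{Discussion and Future Work}

Theorem \ref{thm:opt} settles the approximation problem for orthogonal targets. For general targets, Theorem \ref{thm:hard} leaves open the best approximation ratio achievable in polynomial time.

For learning, the lower bound of $m+1$ samples holds with no restriction on running time. When $n>m(m+1)$, restricting to polynomial time does not raise it. Two limitations remain. First, for $m+2\le n\le m(m+1)$ we know that $m+1$ samples determine a generic dictionary, but Theorem \ref{thm:poly} requires more than $mn/(n-m)$ independent samples, and it gives nothing when $n\le2m$. Second, the theorem tolerates only exponentially small noise. For binary $X$ and fixed $\kappa$ and $\delta$, our unoptimized bound asks for $O(n^5)$ bits per entry. It would be useful to know how many samples are needed for efficient recovery under inverse-polynomial noise.

\end{document}
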